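\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}[thm]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{\sigma^{(n)}_{\min}}
\newcommand{\smax}{\sigma^{(n)}_{\max}}

\title[Extreme singular values of random circulant matrices]{The extreme singular values of random circulant matrices: exact domain of attraction and a Berry--Esseen bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

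\begin{document}

\begin{abstract}
We study the smallest and the largest singular values of the $n\times n$ circulant matrix generated by independent copies of a non-degenerate real random variable $\xi$. We prove that they can be normalized to converge to independent Rayleigh and Gumbel laws if and only if $x^2\ln(x)\,\P(|\xi|>x)=o(\E[\xi^2;|\xi|\le x])$ and $\E\xi=0$. This condition allows infinite variance, and finite variance does not imply it. For every centered $\xi$ in the domain of attraction of the normal law, the normalized condition number still has a Fr\'echet limit, although the largest singular value may have a non-Gumbel limit. If $\xi$ is standardized and has a moment of order $2+\delta$, with $0<\delta\le1$, the smallest singular value is within Kolmogorov distance $O(n^{-\delta/2})$ of the Rayleigh law. Up to a logarithmic factor, the same rate holds jointly with the square of the largest singular value.
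\end{abstract}
\maketitle

\section{\textbf{Introduction}}

\subsection{\textbf{Singular values and condition number}}
The condition number of an invertible matrix is the ratio of its largest to its smallest singular value. It controls the precision lost in solving a linear system. For square matrices with independent and identically distributed (i.i.d.) Gaussian entries, its limiting law was found by Edelman \cite{Ed}. Tao and Vu \cite{TV} proved that the law of the smallest singular value is universal under a moment condition. For a universality theorem of this type, one would like to know exactly which entries it covers and how fast the limit is reached. We treat both questions for circulant matrices.

\subsection{\textbf{Random circulant matrices}}
Let $\xi,\xi_0,\xi_1,\ldots$ be i.i.d. non-degenerate real random variables, and let $\mathcal C_n$ be the circulant matrix with first row $(\xi_0,\ldots,\xi_{n-1})$. See \cite{BS,Me} for background. Put $\omega=e^{2\pi\ii/n}$ and $L=\ln(n/2)$, for $n\ge3$. The matrix $\mathcal C_n$ is normal, with eigenvalues $\lambda_k=\sum_{j=0}^{n-1}\xi_j\omega^{jk}$. Its extreme singular values and its condition number are therefore
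\[
\smin=\min_{0\le k\le n/2}|\lambda_k|,\qquad \smax=\max_{0\le k\le n/2}|\lambda_k|,\qquad \kappa(\mathcal C_n)=\smax/\smin ,
\]
with $\kappa=\infty$ for a singular matrix. Throughout, $\fR$ and $\fG$ are independent random variables with the Rayleigh and Gumbel distribution functions $R(x)=1-e^{-x^2/2}$, $x\ge 0$, and $G(z)=\exp(-e^{-z})$.

The main theorem of Barrera and Manrique-Mir\'on \cite{BM} states that
\begin{equation}\label{eq:BM}
\Big(\smin,\ \frac{\smax-\sqrt{nL}}{\frac12\sqrt{n/L}}\Big)\Longrightarrow(\fR,\fG)
\end{equation}
under the Lyapunov condition
\begin{equation}\label{eq:lyap}
\E\xi=0,\qquad \E\xi^2=1,\qquad \E|\xi|^{2+\delta}<\infty\quad\text{for some }\delta>0 .
\end{equation}
The second coordinate corresponds to the maximum of the periodogram. Its Gumbel limit is due to Davis and Mikosch \cite{DM}. Lin and Liu \cite{LL} weakened their moment assumption to $\E[\xi^2;|\xi|>x]=o(1/\ln x)$. The maximum for tail index below two is studied in \cite{MRS,BHS}. For the first coordinate, Manrique \cite[Theorem 2.3]{Ma} recently obtained a rate. Under a third moment, the Kolmogorov distance to the Gaussian case is $O((\ln n)^{-A})$ for every $A$.

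\subsection{\textbf{Main results}}
Define
\[
T(x)=\P(|\xi|>x),\qquad \ell(x)=\E[\xi^2;|\xi|\le x],\qquad \rho(x)=\frac{x^2\ln(x)\,T(x)}{\ell(x)} .
\]

\begin{hyp}[Domain of attraction of the normal law]\label{hyp}
We have $x^2T(x)=o(\ell(x))$ as $x\to\infty$, and $\E\xi=0$.
\end{hyp}

The tail condition makes $\xi$ integrable. It holds if the variance is finite, and also if $\rho$ is bounded at infinity. Our first theorem identifies all laws for which \eqref{eq:BM} holds with some deterministic normalization.

\begin{thm}[Exact domain of attraction]\label{thm:iff}
For any non-degenerate real random variable $\xi$ the following are equivalent.
\begin{itemize}
\item[(i)] There are $\alpha_n\in\R$ and $\beta_n,\gamma_n>0$ such that $\big(\smin/\gamma_n,(\smax-\alpha_n)/\beta_n\big)\Rightarrow(\fR,\fG)$.
\item[(ii)] There are $\alpha_n\in\R$ and $\beta_n>0$ such that $(\smax-\alpha_n)/\beta_n\Rightarrow\fG$.
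\item[(iii)] $\rho(x)\to0$ as $x\to\infty$, and $\E\xi=0$.
\end{itemize}
\end{thm}

The next theorem supplies the constants, and describes the joint law under Hypothesis~\ref{hyp} even when (iii) fails. Let $\Theta$ be uniform on $[0,2\pi)$ and put
\[
I_0(z)=\E e^{z\cos\Theta},\qquad h(z)=\ln I_0(z),\qquad g(z)=zh'(z)-h(z).
\]
The even function $g$ increases strictly from $0$ to $\infty$ on $[0,\infty)$, with logarithmic growth. Choose $B_n\to\infty$ with $B_n^2\sim n\ell(B_n)$, and define $b_n>0$, $a_n$ and $c_n$ by
\[
n\,\E g(\xi/b_n)=L,\qquad a_n=b_n\big(L+n\,\E h(\xi/b_n)\big),\qquad c_n=B_n/\sqrt n .
\]
If $\E\xi^2=1$, one may take $c_n=1$, and then $b_n\sim\frac12\sqrt{n/L}$ and $a_n\sim\sqrt{nL}$. Finally, let
\[
Z_n=\sum_{j=0}^{n-1}\big(h(\xi_j/b_n)-\E h(\xi/b_n)\big).
\]

\begin{thm}[Joint law in the domain of attraction of the normal law]\label{thm:dan}
Under Hypothesis~\ref{hyp}, the bounded Lipschitz distance between the laws of
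\[
\Big(\frac{\smin}{c_n},\ \frac{\smax-a_n}{b_n}\Big)\qquad\text{and}\qquad(\fR,\ \fG+Z_n)
\]
tends to zero, where $\fR$, $\fG$ and $Z_n$ are independent.
\end{thm}

Under the Lyapunov condition itself we obtain a polynomial rate.

\begin{thm}[Berry--Esseen bound]\label{thm:rate}
Assume \eqref{eq:lyap} with $0<\delta\le1$. There is a constant $C$, depending only on $\delta$ and the law of $\xi$, such that for all $n\ge3$
\begin{align}
\sup_{x\ge0}\big|\P(\smin\le x)-R(x)\big|&\le Cn^{-\delta/2},\label{eq:rate1}\\
\sup_{x\ge0,\,z\in\R}\Big|\P\Big(\smin\le x,\ \frac{(\smax)^2}{n}-L\le z\Big)-R(x)G(z)\Big|&\le Cn^{-\delta/2}(\ln n)^{12}.\label{eq:rate2}
\end{align}
\end{thm}

None of these theorems requires $\xi$ to have a density.

Truncation and the Bonferroni inequalities enter our proofs as they do in \cite{DM,BM}. Discarding frequencies close to rationals, and bounding characteristic functions at the others, is the strategy of Konyagin and Schlag \cite{KS} and of Cook and Nguyen \cite{CN} for the minimum modulus of random polynomials. Those estimates concern a bounded number of frequencies. Ours allows a small power of $n$. This lets us approximate the probability of interest by an analytic function of one entry and then use Lindeberg's replacement method. Controlling the derivatives of such a bounded function by a polynomial inequality is in the spirit of \cite{CGTV}.

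\begin{cor}[The condition number and the non-Gumbel limits]\label{cor}
Assume Hypothesis~\ref{hyp}.
\begin{itemize}
\item[(i)] With $d_n=\sqrt2\,Lb_n/c_n$, we have $\P(\kappa(\mathcal C_n)\le d_nz)\to\exp(-z^{-2})$ for $z>0$. If the variance is finite, then $d_n\sim\sqrt{\frac12n\ln n}$.
\item[(ii)] If $\rho(x)\to\rho_0\in[0,\infty)$, then $\big(\smin/c_n,(\smax-a_n)/b_n\big)\Rightarrow(\fR,\fG+W)$, where $W$ is independent of $(\fR,\fG)$ and
\[
\E e^{\ii uW}=\exp\Big(16\rho_0\int_0^\infty\big(e^{\ii uh(z)}-1-\ii uh(z)\big)\frac{dz}{z^3}\Big).
\]
\item[(iii)] If $\rho(x)\to\infty$ and $T$ is regularly varying of index $-2$, then for suitable $\beta_n$ the pair $\big(\smin/c_n,(\smax-a_n)/\beta_n\big)$ converges to independent Rayleigh and standard normal laws.
\end{itemize}
\end{cor}

\begin{rem}[Examples]
A symmetric law with $T(x)\sim1/(x^2\ln x)$ has infinite variance and satisfies Theorem~\ref{thm:iff}(iii). A symmetric law with masses proportional to $i^{-2}e^{-2i^3}$ at $\pm e^{i^3}$, $i\ge1$, has finite variance but unbounded $\rho$. For it, no deterministic affine normalization gives a Gumbel limit. Student's law with two degrees of freedom falls under Corollary~\ref{cor}(ii) with $\rho_0=1/2$.
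\end{rem}

\begin{rem}[Sharpness of the rates]
For $\delta=1$, \eqref{eq:rate1} improves the logarithmic rate of \cite{Ma} to $n^{-1/2}$. This is optimal: for random signs and even $n$ we have $\P(\smin=0)\ge\P(\lambda_0=0)\ge cn^{-1/2}$.

The exponent $\delta/2$ in \eqref{eq:rate2} is optimal for every $\delta\in(0,1]$. Indeed, $\smax\ge\max_j|\xi_j|$. So if $T(x)\sim cx^{-2-\delta}(\ln x)^{-2}$, taking $z=L$ and $x\to\infty$ gives an error of at least $n^{-\delta/2-o(1)}$.

Squaring $\smax$ matters. If $y$ is the second coordinate in \eqref{eq:BM}, then $(\smax)^2/n-L=y+y^2/(4L)$. Hence the Kolmogorov distance in \eqref{eq:BM} has order $1/\ln n$.
\end{rem}

\begin{rem}[A word about smoothing]
In Lemma 2.4 of the arXiv version of \cite{BM}, the Gaussian noise added to each eigenvalue has a standard deviation that tends to infinity, whereas $\smin$ has order one. That step does not appear to control the minimum. We use no result of \cite{BM}, and we smooth at scale $n^{-2}$.
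\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use Theorem~\ref{thm:dan} and Lemma~\ref{lem:const}.

(i) Since $a_n\sim2Lb_n$ and $Z_n=o_\P(L)$, we have $\smax/(2Lb_n)\to1$ in probability. Thus $\kappa(\mathcal C_n)/d_n\Rightarrow\sqrt2/\fR$, which has the stated law.

(ii) From $n\ell(b_n)/b_n^2\sim4L$ and $\ln b_n\sim L/2$ we get, for fixed $z>0$,
\begin{equation}\label{eq:nT}
nT(b_nz)=(8+o(1))\,\rho(b_nz)\,z^{-2}.
\end{equation}
Potter's bounds for $\ell(x)/(x^2\ln x)$ give $nT(b_nz)\le C\max(z^{-5/2},z^{-3/2})$ when $b_nz$ exceeds a constant. For smaller $z$ the same bound holds because $n=o(b_n^{5/2})$. The function $f=e^{\ii uh}-1-\ii uh$ satisfies $|f'(z)|\le C_u\min(z^3,1)$. By dominated convergence,
\[
n\,\E f(\xi/b_n)=\int_0^\infty f'(z)\,nT(b_nz)\,dz\longrightarrow16\rho_0\int_0^\infty f(z)z^{-3}\,dz .
\]
As $n(\E h(\xi/b_n))^2=O(L^2/n)$, this proves $Z_n\Rightarrow W$.

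(iii) Choose $x_n$ with $nT(x_n)\to1$. By \eqref{eq:nT}, $m_n=x_n/b_n\to\infty$. The variables $h(\xi_j/b_n)\one_{|\xi_j|\le x_n}$ are bounded by $m_n$. Let $s_n^2$ be the variance of their sum. Since $h(z)\sim z$ at infinity, $\liminf s_n^2/m_n^2\ge\int_\epsilon^12z^{-1}dz$ for every $\epsilon>0$. Hence $m_n=o(s_n)$ and Lindeberg's theorem applies. By Karamata's theorem, the remaining part of $Z_n$ has first absolute moment $O(m_n)$. So $Z_n/s_n$ is asymptotically standard normal, and we take $\beta_n=b_ns_n$.
\end{proof}

Section~\ref{sec:rep} develops the replacement method and proves Theorem~\ref{thm:rate}. Section~\ref{sec:large} treats the large entries and proves Theorems~\ref{thm:dan} and~\ref{thm:iff}. Appendix~\ref{app} contains two auxiliary lemmas.

\section{\textbf{Lindeberg replacement at small scales}}\label{sec:rep}
From now on $n$ is large, and $c,C>0$ are constants that may depend on the law of $\xi$. We identify $\C$ with $\R^2$ and write $u\cdot z=\operatorname{Re}(\bar uz)$. For $w\in\R^n$ put $\hat w_k=\sum_jw_j\omega^{jk}$. The coordinate vectors are $e_j$, the distance from $a$ to $\mathbb Z$ is $\|a\|$, and $(m)_d=m(m-1)\cdots(m-d+1)$. The variables $\zeta,\zeta_1,\zeta_2,\ldots$ have density $e^{-|z|^2}/\pi$ on $\C$, and are independent of each other and of everything else.

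\subsection{\textbf{Removing the resonant frequencies}}
Set
\[
N=\lceil n^{1/100}\rceil,\qquad M=\lfloor n/N^7\rfloor .
\]
Let $\cK$ be the set of integers $0<k<n/2$ such that $\|k/n-p/q\|\ge1/M$ for all integers $p$ and $1\le q\le2N^2$. At most $CN^{11}\le n^{1/8}$ integers of $[0,n/2]$ lie outside $\cK$. The symbol $k_0$ always denotes $0$ or, for even $n$, either $0$ or $n/2$.

For distinct $k_1,\ldots,k_d\in(0,n/2)$ and $u=(u_0,\ldots,u_d)\in\R\times\C^d$, put $\psi_u(j)=\sum_{l=0}^du_l\cdot\omega^{jk_l}$. Orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:orth}
\sum_{j=0}^{n-1}\psi_u(j)^2=nu_0^2+\frac n2\sum_{l=1}^d|u_l|^2,\qquad \psi_u(j)^2\le(d+1)|u|^2 .
\end{equation}
Near the origin $|\E e^{\ii a\xi}|\le e^{-ca^2}$. Esseen's inequality \cite{Es} bounds the probability of a unit ball by a constant times the integral of the modulus of the characteristic function over a fixed ball around $0$. Together with \eqref{eq:orth}, it yields
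\begin{equation}\label{eq:esseen}
\P(|\lambda_k|\le x)\le\frac{C(1+x^2)}n\quad(0<k<n/2),\qquad\P(|\lambda_{k_0}|\le x)\le\frac{C(1+x)}{\sqrt n}.
\end{equation}
These bounds will deal with the frequencies outside $\cK$. Inside $\cK$ we use the following lemma.

\begin{lem}[Distance to integer sequences]\label{lem:dio}
Let $0\le d\le\sqrt N$, let $k_1,\ldots,k_d\in\cK$ be distinct, and let $J\subset\{0,\ldots,n-1\}$ satisfy $|J|\le N^3$. If $|u_0|\le1/2$ and $|u|\le n^4$, then
\[
\sum_{j\notin J}\|\psi_u(j)\|^2\ge\min\big(n|u|^2/4,\ N\big).
\]
\end{lem}

\begin{proof}
Assume that the sum is less than $N$. Write $\psi_u=a+\epsilon$, where $a$ and $\epsilon$ are $n$-periodic, $a$ is integer valued and $|\epsilon|=\|\psi_u\|$. Call $j$ defective if $j\in J$ modulo $n$ or $|\epsilon(j)|>1/(2N)$. There are at most $5N^3$ defective residues.

We claim that $a(j_0)=0$ whenever $I=\{j:|j-j_0|\le N^2M\}$ contains no defective index. This proves the lemma. Indeed, at most $15n/N^2$ residues $j_0$ are excluded. By \eqref{eq:orth}, the others contribute at least $n|u|^2/4$ to $\sum\psi_u^2$. They lie outside $J$, and on them $|\psi_u|=\|\psi_u\|$.

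\emph{Step 1: a recurrence.} There are $2^N$ polynomials of degree less than $N$ with coefficients $0$ or $1$, and $2^N>(5Nn^5)^{2d+2}$. By the pigeonhole principle, the difference $P$ of two distinct ones satisfies $|P(\omega^{k_l})|\le n^{-5}$ for $0\le l\le d$. After dividing by a signed power of $z$, $P$ is monic with $P(0)=\pm1$. Its roots have modulus at most $2$.

Let $S$ be the shift, $Sa(j)=a(j+1)$. If $[j,j+\deg P]\subset I$, then $|P(S)\psi_u(j)|<1/2$ and $|P(S)\epsilon(j)|\le1/2$. So the integer $P(S)a(j)$ vanishes. Thus $a$ agrees on $I$ with a two-sided integer sequence $\tilde a$ such that $P(S)\tilde a=0$. Let $P_0$ be the monic polynomial of least degree annihilating $\tilde a$. It is the same over $\mathbb Q$ and over $\C$. It divides $P$, so it has integer coefficients.

\emph{Step 2: the roots of $P_0$ are roots of unity.} We use the following consequence of a theorem of Blanksby and Montgomery \cite{BlM}. A nonzero algebraic integer of degree at most $N$ that is not a root of unity has a conjugate of modulus at least $1+cN^{-3}$, with $c>0$ absolute.

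Suppose that $P_0$ has a root $\alpha$ with $|\alpha|\ge1+cN^{-3}$. Put $P_1(z)=P_0(z)/(z-\alpha)$ and $\beta_j=P_1(S)\tilde a(j)$. Then $\beta_j\in\mathbb Z[\alpha]$ and $\beta_{j+1}=\alpha\beta_j$, and $\beta_{j_0}\ne0$ by minimality. We have $|a|\le n^5$, and the moduli of the coefficients of each conjugate of $P_1$ sum to at most $3^N$. So all conjugates of $\beta_{j_0}$ and $\beta_{j_0+M}$ have modulus at most $3^Nn^5$. The field norm of $\beta_{j_0}$ is therefore a nonzero integer of modulus at most $(3^Nn^5)^N(1+cN^{-3})^{-M}<1$, a contradiction.

Hence all roots of $P_0$ are roots of unity. Their orders are at most $2N^2$, because Euler's function at $q$ is at least $\sqrt{q/2}$.

\emph{Step 3: a filter.} Define Laurent polynomials by their values on $|z|=1$:
\[
\varphi(z)=\Big|\frac1M\sum_{p=0}^{M-1}z^p\Big|^{2N},\qquad F(z)=1-\prod_{P_0(\alpha)=0}\big(1-\varphi(z/\alpha)\big),
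\]
where roots are repeated according to multiplicity. The exponents in $F$ lie in $[-N^2M,N^2M]$, and $P_0$ divides $1-F$. Therefore $a(j_0)=F(S)a(j_0)$.

On the circle, $0\le F\le\min(1,\sum_\alpha\varphi(z/\alpha))$, and the mean of $\varphi$ is at most $1/M$. So the coefficients of $F$ have Euclidean norm at most $\sqrt{N/M}$. By the definition of $\cK$, also $F(\omega^{\pm k_l})\le N4^{-N}$ for $l\ge1$. Consequently
\[
|a(j_0)|\le|F(S)\psi_u(j_0)|+|F(S)\epsilon(j_0)|\le|u_0|+n^5N4^{-N}+\sqrt{N/M}\,\sqrt N<1 .
\]
This proves the claim.
\end{proof}

\subsection{\textbf{Smoothness}}
Fix $A\ge1$ such that the event $\{|\xi_0|,|\xi_1|\le A,\ |\xi_0-\xi_1|\ge1/A\}$ has positive probability. Let $\Delta$ have the law of $(\xi_0-\xi_1)/(2\pi)$ given this event. By symmetrization and $1-\cos2\pi s\ge8\|s\|^2$, there is $c_0>0$ such that
\begin{equation}\label{eq:spread}
|\E e^{\ii a\eta}|\le\exp\big(-c_0\,\E\|a\Delta\|^2\big),\qquad a\in\R,
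\end{equation}
whenever $\eta$ has the law of $\xi$ given $|\xi|\le\tau$, for any $\tau\in[A,\infty]$. The variances of these laws are bounded below. After decreasing $c_0$, \eqref{eq:spread} also holds for all Gaussian variables obeying the same lower bound on the variance. It is unaffected by translations.

We call a random vector $X\in\R^n$ \emph{spread} if its coordinates are independent and all but at most $N^3$ of them satisfy \eqref{eq:spread}.

\begin{lem}[Characteristic functions]\label{lem:cf}
Let $X$ be spread, let $0\le d\le\sqrt N$, and let $k_1,\ldots,k_d\in\cK$ be distinct. Let $\Psi$ be the characteristic function of
\[
\big(\hat X_{k_0},\ \hat X_{k_1}+n^{-2}\zeta_{k_1},\ \ldots,\ \hat X_{k_d}+n^{-2}\zeta_{k_d}\big).
\]
Then $|\Psi(u)|\le e^{-c\min(n|u|^2,N)}$ for $|u_0|\le1/A$ and $|u|\le n^3$. If $\mu$ is a probability measure on $[-1/A,1/A]$ and $du$ stands for $\mu(du_0)\,du_1\cdots du_d$, then
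\[
\int_{n|u|^2\le N}|\Psi(u)|\,e^{2\sqrt n\sum_l|u_l|}\,du\le C(C/n)^d,\qquad\int_{n|u|^2>N}|\Psi(u)|\,du\le e^{-cN}.
\]
\end{lem}

\begin{proof}
We have
\[
|\Psi(u)|=\exp\Big(-\frac1{4n^4}\sum_{l\ge1}|u_l|^2\Big)\prod_j\big|\E e^{\ii\psi_u(j)X_j}\big|.
\]
The pointwise bound follows from \eqref{eq:spread} and Lemma~\ref{lem:dio} applied to $\Delta u$. The first integral is then estimated one variable at a time. In the second, the region $|u|\le n^3$ contributes at most $(\pi n^6)^de^{-cN}$. The rest contributes at most $(8\pi n^4)^de^{-n^2/9}$, by the Gaussian factor. Finally, $d\ln n=o(N)$.
\end{proof}

Fix thresholds $0\le x<y$, with either $y\le n$ or $y=\infty$. For $w\in\R^n$ define
\[
\cN^-(w)=\#\{k\in\cK:|\hat w_k+n^{-2}\zeta_k|\le x\},\qquad\cN^+(w)=\#\{k\in\cK:|\hat w_k+n^{-2}\zeta_k|>y\},
\]
and $\cN=\cN^-+\cN^+$. The added noise is negligible, since
\begin{equation}\label{eq:noise}
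\P\Big(\max_{k\in\cK}|n^{-2}\zeta_k|>1/n\Big)\le ne^{-n^2}.
\end{equation}
Let $\phi$ be the characteristic function of a measure $\mu$ as in Lemma~\ref{lem:cf}, and assume $\phi\ge0$. Except at one point, we will take $\phi\equiv1$. For a random vector $X$ define the number
\[
\Phi(X)=\E\big[\phi(\hat X_{k_0})\one_{\cN(X)=0}\big].
\]

\begin{lem}[Analytic dependence on one entry]\label{lem:an}
There is $c_1>0$ with the following property. Let $X$ be spread, fix $j$, and put $f(\theta)=\Phi(X+\theta e_j)$. Let $\Lambda\ge0$, and let $D\le\sqrt N$ be an integer with $L+x^2+\Lambda\le c_1D$. Then there is an entire function $f_*$ such that:
\begin{itemize}
\item[(i)] $|f_*(\theta)|\le e^K$ for $|\operatorname{Im}\theta|\le2\sqrt n$, where $K=C(1+x^2)$ if $y=\infty$, and $K=CDL$ if $y\le n$;
\item[(ii)] $|f(\theta)-f_*(\theta)|\le n^{-3}$ at every real $\theta$ for which $\E(\cN^+(X+\theta e_j))_d\le\Lambda^d$ for $1\le d\le D$.
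\end{itemize}
\end{lem}

\begin{proof}
Write $V=X+\theta e_j$. Let $E\subset\C$ be a bounded Borel set of area $|E|$. By Fourier inversion,
\begin{equation}\label{eq:inv}
\E\Big[\phi(\hat V_{k_0})\prod_{l=1}^d\one_E(\hat V_{k_l}+n^{-2}\zeta_{k_l})\Big]=\int\Psi(u)\,e^{\ii\theta\psi_u(j)}\prod_{l=1}^d\Big(\int_Ee^{-\ii u_l\cdot z}\frac{dz}{4\pi^2}\Big)du .
\end{equation}
By Lemma~\ref{lem:cf}, the part of the integral with $n|u|^2\le N$ is entire in $\theta$ and bounded by $C(C|E|/n)^d$ on the strip. For real $\theta$, the other part is at most $|E|^de^{-cN}$. Taking $\phi\equiv1$ shows in particular that $\E(\cN^-(V))_d\le(Cx^2)^d$ for $1\le d\le D$.

Let $\theta$ be as in (ii), and let $\Pi$ be Poisson with mean $Cx^2+\Lambda$. Moments are nonnegative combinations of factorial moments, so $\E(\cN^\pm)^D\le\E\Pi^D\le D!\,6^{-D}\E e^{6\Pi}$. The Bonferroni inequalities give
\[
\E\Big|\one_{\cN=0}-\sum_{d<D}(-1)^d\binom{\cN}d\Big|\le\E\binom{\cN}D\le2\cdot3^{-D}\,\E e^{6\Pi}\le n^{-4},
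\]
provided $c_1$ is small enough.

It remains to express the truncated sum through \eqref{eq:inv}. If $y=\infty$, let $E$ be the disc $\{|z|\le x\}$. There are then at most $n^d/d!$ terms of order $d$. If $y\le n$, let $E=\{x<|z|\le y\}$ and expand each product of factors $1-\one_E$. There are then at most $n^D$ terms, with coefficients $\pm1$. In both cases define $f_*$ by keeping the part $n|u|^2\le N$ of each integral. Summing the bounds gives (i). The discarded parts total at most $n^{4D}e^{-cN}\le n^{-4}$, which gives (ii).
\end{proof}

\subsection{\textbf{Reduction to the Gaussian case}}
For $A\le\tau<\infty$, let $\eta$ be obtained by conditioning $\xi$ on $|\xi|\le\tau$ and then subtracting the mean. Put $v=\E\eta^2$.

\begin{prop}[Replacement of bounded entries]\label{prop}
Let $|J|<N^3$. Let $X$ vanish on $J$ and have independent copies of $\eta$ as its other coordinates. Let $X'$ have $n$ independent $\mathrm N(0,v)$ coordinates. Given $w\in\R^n$, $t>0$ and $0\le x<y\le n$, put
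\[
r=\min(\sqrt n,1/t),\qquad\Lambda_k=e^{nvt^2/4}\,\frac{I_0(t|\hat w_k|)}{I_0(ty)} .
\]
Let $1\le D\le\sqrt N$ be an integer with $(1+nvt^2)\,t\tau D\le1$. Then
\begin{equation}\label{eq:cher}
\P(|\hat w_k+\hat X_k|>y)\le C\Lambda_k,\qquad0<k<n/2 .
\end{equation}
If moreover $L+x^2+\sum_{k\in\cK}\Lambda_k\le c_2D$, where $c_2>0$ is a small constant, then
\[
\big|\P(\cN(w+X)=0)-\P(\cN(w+X')=0)\big|\le\frac2{n^2}+C(DL)^3\Big(\frac{n\,\E|\eta|^3}{r^3}+\frac{|J|\,v}{r^2}\Big).
\]
\end{prop}

\begin{proof}
Let $V$ have independent coordinates, each of which is zero, a copy of $\eta$, or $\mathrm N(0,v)$. For $|a|\tau\le1$ we have $\ln\E e^{aV_j}\le\frac12a^2v(1+C|a|\tau)$. Take $d\le D$ distinct frequencies in $(0,n/2)$ and $|u_1|=\cdots=|u_d|=t$. By \eqref{eq:orth},
\[
\ln\E\exp\Big(\sum_{l=1}^du_l\cdot\hat V_{k_l}\Big)\le\frac{dnvt^2}4(1+CtD\tau)\le d\Big(\frac{nvt^2}4+C\Big).
\]
Adding the noise, or adding $\theta e_j$ with $|\theta|\le r$, changes only $C$. At each frequency we now use
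\begin{equation}\label{eq:bessel}
\one_{|z|>y}\le\frac{I_0(t|z|)}{I_0(ty)},\qquad I_0(t|z|)=\E\exp(te^{\ii\Theta}\cdot z).
\end{equation}
This gives \eqref{eq:cher}, and also $\E(\cN^+(w+V+\theta e_j))_d\le(C\sum_{k\in\cK}\Lambda_k)^d$.

Replace the coordinates of $X$ by those of $X'$ one at a time. At step $j$, let $V$ be the current vector with its $j$th coordinate set to zero. Then $w+V$ is spread, and Lemma~\ref{lem:an} applies on $[-r,r]$ with $K=CDL$. Apply Lemma~\ref{lem:step} with $m=1$ and $\epsilon=n^{-3}$, taking $p=3$ for $j\notin J$ and $p=2$ for $j\in J$. Since $\E|X_j'|^3\le C\,\E|\eta|^3$, summing over $j$ finishes the proof.
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm:rate}}}
Write $\Xi=(\xi_0,\ldots,\xi_{n-1})$.

\begin{proof}[Proof of \eqref{eq:rate1}]
Let $0\le x\le2\sqrt L$ and $y=\infty$. Lemma~\ref{lem:an} applies with $D=\lceil L^2\rceil$, $\Lambda=0$ and $K=C(1+x^2)$, and its conclusion (ii) holds for all real $\theta$. Let $X'$ be a standard Gaussian vector.

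Let $V$ have independent coordinates, with $V_j=0$ and each other coordinate either standard normal or distributed as $\xi$. Suppose that $w\in\R^n$ and $\Phi(w+V+\theta e_j)\le m$ for $|\theta|\le\sqrt n$. By Lemma~\ref{lem:step} with $r=\sqrt n$, filling the $j$th coordinate with a copy of $\xi$ or with a standard normal gives values of $\Phi$ that differ by at most
\begin{equation}\label{eq:cost}
C(1+mK^3)\,n^{-1-\delta/2}.
\end{equation}
By the same lemma with $p=2$, replacing the zero by a standard normal costs at most $CL^3/n$. We use these bounds three times.

First take $\phi\equiv1$, $m=1$ and $w=\theta e_j$ with $|\theta|\le\sqrt n$. Replacing the zero and then the other coordinates, we obtain
\[
\Phi(V+\theta e_j)\le\Phi(X'+\theta e_j)+CL^3n^{-\delta/2}\le e^{-cx^2}+CL^3n^{-\delta/2}.
\]
The last step holds because the variables $\hat X'_k+n^{-2}\zeta_k$, $k\in\cK$, are independent, with density at least $c/n$ on the disc of radius $2\sqrt n$.

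Second, take $\phi\equiv1$ and $w=0$. By the first step we may choose $m=e^{-cx^2}+CL^3n^{-\delta/2}$, and then $mK^3\le C$. Summing \eqref{eq:cost} gives
\begin{equation}\label{eq:minK}
\P(\cN(\Xi)=0)=\exp\Big(-\frac{|\cK|\,x^2}{n+n^{-4}}\Big)+O(n^{-\delta/2})=e^{-x^2/2}+O(n^{-\delta/2}).
\end{equation}

Third, take $w=0$ and $\phi(a)=(\sin(ba)/(ba))^2$ with $b=1/(2A(1+x))$. The corresponding measure $\mu$ is triangular on $[-2b,2b]$, with density at most $C(1+x)$. Also $\phi\ge1/2$ on $[-x,x]$. By Lemma~\ref{lem:cf} with $d=0$, we may choose $m=C(1+x)/\sqrt n$, so again $mK^3\le C$. Since $\hat X'_{k_0}$ is independent of $\cN(X')$,
\[
\P\big(|\lambda_{k_0}|\le x,\ \cN(\Xi)=0\big)\le2\Phi(\Xi)\le\frac{C(1+x)e^{-cx^2}}{\sqrt n}+Cn^{-\delta/2}\le Cn^{-\delta/2}.
\]

By \eqref{eq:esseen}, the other frequencies outside $\cK$ contribute $O(Ln^{-7/8})$. By \eqref{eq:noise}, removing the noise only requires moving $x$ by at most $1/n$. Hence \eqref{eq:minK} gives \eqref{eq:rate1} for $x\le\sqrt{2L}$. Larger $x$ follow by monotonicity, because $1-R(\sqrt{2L})=2/n$.
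\end{proof}

\begin{proof}[Proof of \eqref{eq:rate2}]
Put $y^2=n(L+z)$. By \eqref{eq:rate1} and monotonicity, it suffices to prove
\[
\P(\smin>x,\ \smax\le y)=\exp(-x^2/2-e^{-z})+O(n^{-\delta/2}L^{12})
\]
for $0\le x\le\sqrt{2L}$ and $-\ln L\le z\le L$. The estimates below remain valid when $x$ and $y$ move by $1/n$, so \eqref{eq:noise} accounts for the noise. The frequencies $k_0$ contribute $O(n^{-\delta/2}\sqrt L)$, by \eqref{eq:esseen} and the classical Berry--Esseen theorem.

Take $\tau=\sqrt n/L^4$. Conditioning on $\max_j|\xi_j|\le\tau$ costs at most $nT(\tau)\le Cn^{-\delta/2}L^{12}$. Centering the entries does not change $\lambda_k$ for $k\ne0$. Moreover, $v=1+O(\tau^{-\delta})$ and $\E|\eta|^3\le C\tau^{1-\delta}$.

We apply Proposition~\ref{prop} with $J=\emptyset$, $w=0$, $t=2\sqrt{L/n}$ and $D=\lceil L^2\rceil$. Here $(1+nvt^2)t\tau D=O(L^{-1/2})$. Since $ty\ge2L-\ln L-1$ and $I_0(a)\sim e^a/\sqrt{2\pi a}$, we have $\Lambda_k\le CL^{3/2}/n$. So the assumptions hold, and the replacement error is $O(n^{-\delta/2}L^{11})$. By \eqref{eq:esseen} and \eqref{eq:cher}, the remaining frequencies outside $\cK$ contribute $O(n^{-7/8}L^{3/2})$.

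Finally, with $s^2=nv+n^{-4}$,
\[
\P(\cN(X')=0)=\big(e^{-x^2/s^2}-e^{-y^2/s^2}\big)^{|\cK|}=\exp\Big(-\big(x^2/2+e^{-z}\big)\big(1+O(L\tau^{-\delta})\big)\Big).
\]
This differs from $\exp(-x^2/2-e^{-z})$ by $O(L\tau^{-\delta})=O(n^{-\delta/2}L^5)$.
\end{proof}

\section{\textbf{Conditioning on the large entries}}\label{sec:large}
In the first three subsections we assume Hypothesis~\ref{hyp}, write $t=1/b_n$, and use Lemma~\ref{lem:const} freely. In particular $t=n^{-1/2+o(1)}$ and $c\le c_n=n^{o(1)}$. Put $\chi(z)=\min(|z|,|z|^3)$.

\subsection{\textbf{Separating the large entries}}
Let $\tau=\sqrt n/N$ and $\mu_n=\E(\xi\mid|\xi|\le\tau)$. Let $\eta$ and $v$ be as in Proposition~\ref{prop}, and put $s^2=nv+n^{-4}$. List the numbers $\xi_j-\mu_n$ with $|\xi_j|>\tau$ in uniformly random order as $Y=(Y_1,\ldots,Y_\nu)$. Define
\[
H(a)=\frac{s^2a^2}4+\sum_{i=1}^\nu h(aY_i).
\]

\begin{lem}[Typical large entries]\label{lem:typ}
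We have $H(t)=\sum_jh(t\xi_j)+o_\P(1)$, and the following relations hold in probability:
\begin{equation}\label{eq:typ}
\begin{gathered}
\nu=o(N^3),\qquad\max_i|Y_i|=o(B_n),\qquad s^2+\sum_iY_i^2\sim B_n^2,\\
\sum_i\chi(tY_i)=o(L),\qquad tH'(t)-H(t)=L+o(\sqrt L).
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
We have $\E\nu=nT(\tau)\le N^2n^{o(1)}$ and $v=n^{o(1)}$. Since $\E\xi=0$, also $|\mu_n|\le n^{o(1)}/\tau$. The inequalities of Chebyshev and Markov give
\[
\sum_{|\xi_j|\le\tau}\xi_j^2=s^2+O_\P\big(n^{1+o(1)}/N\big),\qquad\sum_{|\xi_j|\le\tau}(t\xi_j)^4=o_\P(1).
\]
So the small entries contribute $s^2t^2/4+o_\P(1)$ to each of $\sum_jh(t\xi_j)$ and $\sum_jg(t\xi_j)$. The functions $h$, $g$ and $\chi$ are Lipschitz, and $\nu|\mu_n|=o_\P(1)$. Hence shifting the large entries by $\mu_n$ has a negligible effect on all the quantities in the statement. Since $tH'(t)-H(t)=s^2t^2/4+\sum_ig(tY_i)$, the claims follow from Lemma~\ref{lem:const}(iii) and (iv).
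\end{proof}

Given $Y$, the positions $U_1,\ldots,U_\nu$ of the large entries are uniform among tuples of distinct indices. With
\[
J=\{U_1,\ldots,U_\nu\},\qquad w=\sum_iY_ie_{U_i},
\]
the vector $(\xi_j-\mu_n)_j$ has the law of $w+X$, where $X$ is as in Proposition~\ref{prop}. From now on we take the $U_i$ independent and uniform. This costs at most $\nu^2/n$ in total variation.

\subsection{\textbf{The Gaussian case with large entries}}
In this subsection $Y$ is deterministic and satisfies \eqref{eq:typ}. By Lemma~\ref{lem:const}(i),
\begin{equation}\label{eq:H}
H(t)\sim L,\qquad tH'(t)\sim t^2H''(t)\sim2L,\qquad t^2\Big(s^2+\sum_{t|Y_i|\le1}Y_i^2\Big)\sim4L .
\end{equation}
Fix $x_0>0$ and $z\in\R$, and use the thresholds
\begin{equation}\label{eq:xy}
x=c_nx_0,\qquad y=\big(L+H(t)+z\big)/t .
\end{equation}
Let $\Theta_1,\Theta_2,\ldots$ be independent uniform angles, and put $S=s\zeta+\sum_iY_ie^{\ii\Theta_i}$. The law of $S$ is rotation invariant, and $\E e^{u\cdot S}=e^{H(|u|)}$.

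\begin{lem}[One frequency with independent phases]\label{lem:one}
We have $\P(|S|\le x)\sim x_0^2/n$ and $\P(|S|>y)\sim2e^{-z}/n$.
\end{lem}

\begin{proof}
For $a\in\{0,t\}$, change the measure by the density $e^{a\operatorname{Re}S-H(a)}$. The summands of $S$ remain independent, and the mean of $S$ becomes $H'(a)$. Its covariance matrix is diagonal with entries $H''(a)$ and $H'(a)/a$, the latter read as $H''(0)$ when $a=0$. Both entries are asymptotic to $\sigma^2$, where $\sigma^2=B_n^2/2$ for $a=0$ and $\sigma^2=2L/t^2$ for $a=t$. We claim that the density of $(S-H'(a))/\sigma$ converges uniformly to the standard normal density on $\R^2$.

We first check convergence in law. For $a=0$ it follows from $\max_i|Y_i|=o(\sigma)$. Let $a=t$ and $z_i=t|Y_i|$. If $z_i\ge1$, the argument of the $i$th summand has density at most $C\sqrt{z_i}\,e^{-cz_i\theta^2}$ on $[-\pi,\pi]$. So for every $i$ the third absolute central moment of that summand is at most $Ct^{-3}\min(z_i^3,z_i^{3/2})$. Now
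\[
\sum_i\min(z_i^3,z_i^{3/2})\le\sum_i\chi(z_i)+\Big(\sum_i\chi(z_i)\Big)^{3/2}=o(L^{3/2}),
\]
which is Lyapunov's condition.

Next we dominate the characteristic function. If $a|Y_i|\le1$, the characteristic function of the $i$th summand has modulus at most $(1+cY_i^2|u|^2)^{-1/4}$, with an absolute constant $0<c\le1$. For small $|Y_iu|$ this follows from the non-degenerate covariance, for large $|Y_iu|$ from van der Corput's lemma, and in between from compactness. These indices satisfy $Y_i^2\le\sigma^2/8$. By \eqref{eq:typ} and \eqref{eq:H}, the sum of their squares together with $s^2$ is at least $\sigma^2$. Concavity of the logarithm gives
\[
\frac14\ln\Big(1+\frac{cY_i^2|u|^2}{\sigma^2}\Big)\ge\frac{2Y_i^2}{\sigma^2}\ln\Big(1+\frac{c|u|^2}8\Big),\qquad\frac{s^2|u|^2}{4\sigma^2}\ge\frac{2s^2}{\sigma^2}\ln\Big(1+\frac{c|u|^2}8\Big).
\]
Thus the characteristic function of $S/\sigma$ is bounded by the integrable function $(1+c|u|^2/8)^{-2}$. Fourier inversion proves the claim.

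For $a=0$ the claim gives $\P(|S|\le x)\sim x^2/B_n^2=x_0^2/n$. For $a=t$, let $p_t$ be the density of $S$ under the new measure. By \eqref{eq:typ}, $y-H'(t)=o(\sigma)$. Rotation invariance and dominated convergence give
\[
\P(|S|>y)=\int_y^\infty2\pi r\,e^{H(t)-tr}p_t(r,0)\,dr\sim\frac{y}{t\sigma^2}\,e^{H(t)-ty}\sim e^{-L-z}.\qedhere
\]
\end{proof}

\begin{lem}[Poisson limit]\label{lem:poi}
Let $X'$ be as in Proposition~\ref{prop}, independent of the positions $U_i$. Then $\P(\cN(w+X')=0)\to\exp(-x_0^2/2-e^{-z})$. Moreover, $\E\Lambda_k\le n^{-1+o(1)}$ uniformly in $0<k<n/2$.
\end{lem}

\begin{proof}
The variables counted by $\cN(w+X')$ have the joint law of $S_k=s\zeta_k+\hat w_k$. We compute the $d$th factorial moment of this count for fixed $d$.

We start with a bound valid for all distinct $k_1,\ldots,k_d\in(0,n/2)$. Let $u_0=0$ and $|u_1|=\cdots=|u_d|=1$. Then $\psi_u(U_1)$ has mean zero and variance $d/2$, and it is bounded by $d$. Therefore $\ln\E e^{a\psi_u(U_1)}\le dh(a)+C_d\chi(a)$ for all real $a$. By \eqref{eq:bessel}, \eqref{eq:typ} and \eqref{eq:H},
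\[
\P\Big(\min_l|S_{k_l}|>y\Big)\le\E\prod_{l=1}^d\frac{e^{s^2t^2/4}I_0(t|\hat w_{k_l}|)}{I_0(ty)}\le\frac{e^{dH(t)+o(L)}}{I_0(ty)^d}=n^{-d+o(1)}.
\]
The case $d=1$ proves the assertion about $\Lambda_k$. Given the positions, the $S_k$ are independent, and $|S_k|\le x$ has probability at most $x^2/s^2=n^{-1+o(1)}$. So every tuple contributes at most $n^{-d+o(1)}$ to the factorial moment.

Let $Q=\lfloor n^{1/(2d+2)}\rfloor$. Call a tuple generic if there is no integer relation $\sum_lm_lk_l\equiv0\pmod n$ with $0<\max_l|m_l|\le Q$. At most $(2Q+1)^dQn^{d-1}=O(n^{d-1/2})$ tuples are not generic. Their total contribution therefore tends to zero.

For a generic tuple, $\sum_lu_l\cdot\omega^{k_lU_1}$ and $\sum_lu_l\cdot e^{\ii\Theta_l}$ have the same moments up to order $Q$. If $|u|\le L/s$, then $\max_i|Y_i||u|\le n^{o(1)}$. By Taylor's formula, the characteristic functions of $(S_{k_1},\ldots,S_{k_d})$ and of $d$ independent copies of $S$ then differ by at most $2\nu(n^{o(1)})^Q/Q!\le e^{-Q}$. For $|u|>L/s$, both are bounded by $e^{-s^2|u|^2/4}$. Hence the two densities differ by at most $e^{-L^2/8}$ everywhere. Both laws give mass at most $e^{-\sqrt n}$ to the complement of the ball of radius $n$. By Lemma~\ref{lem:one}, each generic tuple thus contributes $(1+o(1))\big((x_0^2+2e^{-z})/n\big)^d$, uniformly in the tuple.

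Since $|\cK|\sim n/2$, the $d$th factorial moment tends to $(x_0^2/2+e^{-z})^d$. The count therefore converges to the Poisson law with mean $x_0^2/2+e^{-z}$.
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm:dan}}}
\begin{proof}
First let $Y$ be deterministic and satisfy \eqref{eq:typ}, and use the thresholds \eqref{eq:xy}. By Lemma~\ref{lem:poi}, $\sum_k\Lambda_k\le N^{1/5}$ with probability tending to one. Condition on positions with this property, and apply Proposition~\ref{prop} with $D=\lceil N^{1/4}\rceil$. Its assumptions hold, because $x^2=n^{o(1)}$ and $(1+nvt^2)t\tau D\le n^{o(1)}N^{-3/4}$. As $\E|\eta|^3\le2\tau v$, the error is at most $n^{o(1)}N^{3/4}(N^{-1}+N^3/n)=o(1)$. Thus
\[
\P(\cN(w+X)=0)\longrightarrow\exp(-x_0^2/2-e^{-z}).
\]
By \eqref{eq:cher}, the probability that $|\hat w_k+\hat X_k|>y$ for some $k\in(0,n/2)\setminus\cK$ is at most $n^{-7/8+o(1)}$.

Now let $Y$ be random. By Lemma~\ref{lem:typ}, every subsequence has a further subsequence along which \eqref{eq:typ} holds almost surely. So both conclusions hold conditionally on $Y$, in probability. By \eqref{eq:esseen}, with probability tending to one no $k\in[0,n/2]\setminus\cK$ has $|\lambda_k|\le x$. Also $\lambda_{k_0}=O_\P(B_n)=o_\P(y)$, and the noise is negligible by \eqref{eq:noise}.

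Put $G_n=t\smax-L-H(t)$. We have shown that
\[
\P\big(\smin>c_nx_0,\ G_n\le z\mid Y\big)\longrightarrow e^{-x_0^2/2}G(z)\quad\text{in probability},
\]
for all $x_0>0$ and $z\in\R$. Hence the conditional law of $(\smin/c_n,G_n)$ converges in probability to the law of $(\fR,\fG)$ in the bounded Lipschitz distance. Finally,
\[
(\smax-a_n)/b_n=G_n+Z_n',\qquad Z_n'=H(t)-n\,\E h(t\xi).
\]
The variable $Z_n'$ is a function of $Y$, and $Z_n'-Z_n=o_\P(1)$ by Lemma~\ref{lem:typ}. The distance is translation invariant, so averaging over $Y$ proves the theorem.
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm:iff}}}
\begin{proof}
Corollary~\ref{cor}(ii) with $\rho_0=0$ shows that (iii) implies (i), and clearly (i) implies (ii). We now assume (ii), with no condition on the tail of $\xi$, and prove (iii).

\emph{Step 1: $x^2T(x)=o(\ell(x))$.} Otherwise $0<\ell(x)\le Cx^2T(x)$ along some sequence $x\to\infty$. Fix $0<\epsilon<1/10$ and put $n=\lfloor\epsilon/T(x)\rfloor$. The constants in this step do not depend on $\epsilon$. The number of entries with $|\xi_j|>x$ is asymptotically Poisson with mean $\epsilon$.

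Write $\|w\|_*=\max_k|\hat w_k|$. Let $X$ have i.i.d. coordinates with the law of $\xi$ given $|\xi|\le x$. The norm $\|\cdot\|_*$ is $1$-Lipschitz in each coordinate, so the Efron--Stein inequality gives $\operatorname{Var}\|X\|_*\le n\operatorname{Var}X_0\le C\epsilon x^2$. Thus $\smax$ lies with probability at least $3/4$ in a deterministic interval of length $C\sqrt\epsilon\,x$. The Gumbel density is bounded, so eventually
\begin{equation}\label{eq:beta}
\beta_n\le C\sqrt\epsilon\,x .
\end{equation}

Let $Y_1,Y_2$ have the law of $\xi$ given $|\xi|>x$, and let $U_1,U_2$ be uniform indices, all independent of each other and of $X$. Put
\[
V_0=\|X\|_*,\qquad V_1=\|X+Y_1e_{U_1}\|_*,\qquad V_2=\|X+Y_1e_{U_1}+Y_2e_{U_2}\|_* .
\]
We have $X_{U_i}=o_\P(x)$ and $\P(U_1=U_2)\to0$. So, up to an error $o_\P(x)$, $V_i$ has the law of $\smax$ given that exactly $i$ entries exceed $x$ in modulus. We claim that
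\begin{equation}\label{eq:jump}
\P\big(\max(|V_1-V_0|,|V_2-V_1|)\ge x/2\big)\ge1/10 .
\end{equation}

Suppose that $\|w\|_*$ is attained at some $k\ne0$, and let $a\in\R$. Then $\|w+ae_{U_1}\|_*\ge\|w\|_*+|a|/2$ with probability at least $1/5$. Indeed, $\omega^{kU_1}$ is uniform on the $q$th roots of unity for some $q\ge2$. If $q\ge3$, each closed arc of length $2\pi/3$ contains at least $q/5$ of these roots. If $q=2$, then $\hat w_k$ is real, and the signs agree with probability $1/2$.

With probability at least $1/2$, $Y_1$ and $Y_2$ have the same sign, say positive. If $V_0$ is attained at a nonzero frequency, apply the preceding observation with $U_1$. If not, reveal $U_1$. If $V_1$ is attained at a nonzero frequency, apply the observation with $U_2$. In the remaining case $V_0=|\hat X_0|$ and $V_1=|\hat X_0+Y_1|$. Then $V_0-V_1=Y_1$ if $\hat X_0+Y_1\le0$, and $V_2-V_1\ge Y_2$ otherwise. This proves \eqref{eq:jump}.

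On the event in \eqref{eq:jump}, some $V_i$ is at distance at least $x/4$ from $\alpha_n$. Hence $\liminf\P(|\smax-\alpha_n|\ge x/5)\ge\epsilon^2/30$. By \eqref{eq:beta}, $\P(|\fG|\ge c/\sqrt\epsilon)\ge\epsilon^2/30$. This is false for small $\epsilon$.

\emph{Step 2: $\E\xi=0$.} By Step 1, $\xi-\E\xi$ satisfies Hypothesis~\ref{hyp}. Theorem~\ref{thm:dan} then gives $\max_{k\ne0}|\lambda_k|=o_\P(n)$. If $\E\xi\ne0$, it follows that $\smax=|\lambda_0|$ with probability tending to one. This variable is asymptotically normal, which contradicts the convergence of types theorem. So Hypothesis~\ref{hyp} holds.

\emph{Step 3: subsequential limits.} Put $r_n=b_n/\beta_n$ and $\hat G(u)=\E e^{\ii u\fG}=\Gamma(1-\ii u)$. By Theorem~\ref{thm:dan}, uniformly for bounded $u$,
\begin{equation}\label{eq:cf}
\E e^{\ii u(\smax-a_n)/b_n}=\hat G(u)\,\E e^{\ii uZ_n}+o(1).
\end{equation}
The function $|\hat G(u)|^2=\pi u/\sinh(\pi u)$ decreases strictly on $[0,\infty)$. Taking moduli in \eqref{eq:cf} therefore gives $\limsup r_n\le1$.

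The Gumbel law is infinitely divisible, with L\'evy measure on $(0,\infty)$ whose tail is $\mathsf N(y)=\int_y^\infty\frac{da}{a(e^a-1)}$. Suppose that $r_n\to r\in[0,1]$ along a subsequence. By \eqref{eq:cf}, after a deterministic shift $r_nZ_n$ converges to the law with characteristic function $\hat G(u)/\hat G(ru)$. The L\'evy measure of this law has tail $\mathsf N(y)-\mathsf N(y/r)$, where $\mathsf N(\infty)=0$.

When shifted row sums of an infinitesimal array converge, the summed tail probabilities converge to the tail of the limiting L\'evy measure at its continuity points \cite[Chapter XVII]{Fe}. Hence $n\P(r_nh(\xi/b_n)>y)\to\mathsf N(y)-\mathsf N(y/r)$ for $y>0$. Since $h$ is even and strictly increasing on $[0,\infty)$, along the subsequence
\begin{equation}\label{eq:Phi}
nT(\beta_nz)\longrightarrow\mathsf T_r(z):=\begin{cases}\mathsf N(rh(z/r))-\mathsf N(h(z/r)),&r>0,\\ \mathsf N(z),&r=0,\end{cases}
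\end{equation}
locally uniformly in $z>0$. We have $\mathsf T_1=0$. For $r<1$ the function $\mathsf T_r$ is positive and finite, $\mathsf T_r(0+)=\infty$, and $\ln\mathsf T_r(z)\sim-z$ as $z\to\infty$.

\emph{Step 4: comparing two dimensions.} Suppose that $r<1$. Choose an integer $p\ge2$, with $\sqrt p\,r>1$ if $r>0$. Refine the subsequence so that $r_{pn}\to r'\in[0,1]$ and $\beta_{pn}/\beta_n\to\theta\in[0,\infty]$. Since $b_{pn}/b_n\to\sqrt p$,
\begin{equation}\label{eq:theta}
r_{pn}\,\beta_{pn}/\beta_n\longrightarrow\sqrt p\,r .
\end{equation}
We apply \eqref{eq:Phi} in dimensions $n$ and $pn$. If $\theta=0$, then $\mathsf T_{r'}=\infty$, which is impossible. If $\theta=\infty$, then $\mathsf T_{r'}=0$, so $r'=1$, contrary to \eqref{eq:theta}. Therefore $0<\theta<\infty$ and $\mathsf T_{r'}(z)=p\,\mathsf T_r(\theta z)>0$, so $r'<1$.

Comparing logarithms as $z\to\infty$ gives $\theta=1$, and then $r'=\sqrt p\,r$ by \eqref{eq:theta}. If $r>0$, this contradicts $r'<1$. If $r=0$, it gives $\mathsf T_0=p\,\mathsf T_0$, which is also false.

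Hence $r_n\to1$, and \eqref{eq:Phi} gives $nT(b_n)\to0$. By \eqref{eq:nT}, which holds under Hypothesis~\ref{hyp}, $\rho(b_n)\to0$. Since $b_n\to\infty$, $b_{n+1}/b_n\to1$, and $T$ and $\ell$ are monotone, we conclude that $\rho(x)\to0$.
\end{proof}

\appendix
\section{\textbf{Tools}}\label{app}

\begin{lem}[One replacement]\label{lem:step}
Let $f:\R\to[0,1]$ be measurable, let $f_*$ be entire, and let $r>0$ and $K\ge1$. Assume that $f\le m$ and $|f-f_*|\le\epsilon$ on $[-r,r]$, and that $|f_*(\theta)|\le e^K$ for complex $|\theta|\le2r$. If $\eta,\eta'$ are centered and square integrable and $2\le p\le3$, then
\[
|\E f(\eta)-\E f(\eta')|\le2\epsilon+C\big(1+(m+\epsilon)K^3\big)\Big(\frac{|\E\eta^2-\E\eta'^2|}{r^2}+\frac{\E|\eta|^p+\E|\eta'|^p}{r^p}\Big),
\]
where $C$ is absolute.
\end{lem}

\begin{proof}
By scaling, assume $r=1$. Put $\Gamma=1+(m+\epsilon)K^3$. By Cauchy's estimates, the Taylor polynomial $P$ of $f_*$ of degree $\lceil3K\rceil$ satisfies $|f_*-P|\le e^{-K}$ on the unit disc. So $|P|\le m+\epsilon+e^{-K}$ on $[-1,1]$.

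Apply Bernstein's inequality $|P'(\theta)|\le(\deg P)(1-\theta^2)^{-1/2}\max_{[-1,1]}|P|$ on three nested intervals, and Cauchy's estimates to $f_*-P$. This gives $|f_*^{(i)}|\le C\Gamma$ on $[-1/2,1/2]$ for $0\le i\le3$. Thus the quadratic Taylor polynomial $q$ of $f_*$ at $0$ has coefficients bounded by $C\Gamma$, and
\[
|f(\theta)-q(\theta)|\le\epsilon+C\Gamma\min(\theta^2,|\theta|^3)\le\epsilon+C\Gamma|\theta|^p,\qquad\theta\in\R .
\]
For $|\theta|>1/2$ we used only $0\le f\le1$. Taking expectations proves the lemma.
\end{proof}

\begin{lem}[The normalizing constants]\label{lem:const}
Assume Hypothesis~\ref{hyp}, and put $t=1/b_n$ and $\chi(z)=\min(|z|,|z|^3)$.
\begin{itemize}
\item[(i)] The functions $h$ and $g$ are Lipschitz and equal $z^2/4+O(z^4)$ near $0$, and $g^2\le C\chi$. Each of $h(z)$, $g(z)$, $zh'(z)/2$ and $z^2h''(z)/2$ equals $\frac14z^2\one_{|z|\le1}+O(\chi(z))$.
\item[(ii)] The sequences $b_n$ and $B_n$ are regularly varying of index $1/2$. Moreover, $nt^2\ell(b_n)\sim4L$, $a_n\sim2Lb_n$ and $B_n=o(Lb_n)$.
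\item[(iii)] $\sum_j\chi(t\xi_j)=o_\P(L)$, $\sum_jg(t\xi_j)=L+o_\P(\sqrt L)$ and $Z_n=o_\P(L)$.
\item[(iv)] $B_n^{-1}\sum_j\xi_j$ is asymptotically standard normal, $B_n^{-2}\sum_j\xi_j^2\to1$ in probability, and $\max_j|\xi_j|=o_\P(B_n)$.
\end{itemize}
\end{lem}

\begin{proof}
We have $g'(z)=zh''(z)$ and $h''>0$. Part (i) follows from the power series of $I_0$ and the classical expansions, as $z\to\infty$,
\[
h(z)=z-\tfrac12\ln(2\pi z)+o(1),\qquad h'(z)=1-\tfrac1{2z}+O(z^{-2}),\qquad h''(z)=O(z^{-2}).
\]
Part (iv) and the slow variation of $\ell$ are standard properties of the domain of attraction of the normal law \cite[Chapters IX and XVII]{Fe}.

By Karamata's theorem \cite{BGT}, $\E[|\xi|^3;|\xi|\le x]=o(x\ell(x))$ and $\E[|\xi|;|\xi|>x]=o(\ell(x)/x)$. Hence $\E\chi(\xi/x)=o(\ell(x)/x^2)$. By (i), both $\E g(\xi/x)$ and $\E h(\xi/x)$ are asymptotic to $\ell(x)/(4x^2)$. Since $b_n\to\infty$, this gives $nt^2\ell(b_n)\sim4L$ and $a_n\sim2Lb_n$.

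Thus $b_n$ and $B_n$ are asymptotic to the values at $n/(4L)$ and at $n$ of an asymptotic inverse of $x^2/\ell(x)$. That inverse is regularly varying of index $1/2$, and Potter's bounds give $B_n/b_n=L^{1/2+o(1)}$. This proves (ii).

Finally, $n\,\E\chi(t\xi)=o(L)$. So $\sum_jg(t\xi_j)$ has mean $L$ and variance $o(L)$. Together with $h=g+O(\chi)$, this proves (iii).
\end{proof}

\end{document}
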